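# Testing Uniformity of a Drifting Distribution

Claude

*Autonomous unpublished manuscript*

**Abstract.** Recent work showed that uniformity of the average of many distributions on $k$ symbols can be tested with $O(\sqrt k/\varepsilon^2)$ samples if each distribution is sampled twice, and that one draw from each allows no sublinear test. It asked what structure would make one draw enough. We answer this question for a distribution that drifts by at most $\Delta$ in total variation between draws. For fixed $\varepsilon$, the $\sqrt k$ rate persists below the sharp threshold $\Delta=1+2\varepsilon-\sqrt{1+4\varepsilon}$, above which $\Omega(k^{2/3})$ samples are needed. Polynomial savings survive well past this threshold. The sample complexity is $k^{1-1/L}$, where $L$ is of order $\Delta/\varepsilon^2$ up to a doubly logarithmic factor. For larger drift it is $\Theta((\sqrt k+k\Delta^2)/\varepsilon^2)$. Our tests count collisions of several orders, weighted by how closely they cluster in time. Finally, we show that a test which ignores time can require as many samples as learning.

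## 1 Introduction

A distribution can often be tested with far less data than is needed to learn it. The basic example is uniformity: $\Theta(\sqrt k/\varepsilon^2)$ i.i.d. samples are necessary and sufficient to distinguish the uniform distribution on $k$ symbols from one at distance $\varepsilon$ (Goldreich and Ron, 2000; Paninski, 2008). Data collected over time, however, are seldom identically distributed.

Garg et al. (2023) proposed testing the *average* of distributions $p_1,\dots,p_T$ from a few independent draws of each. They gave a sublinear test using two draws per distribution, and De Palma et al. (2025) improved it to the i.i.d. rate. With one draw per distribution, Garg et al. proved that $\Omega(k)$ samples are needed.

Their §1.2 asks for structural conditions under which one draw suffices, noting that a coupling handles distributions within $O(1/T)$ of their average. For chronological data, the natural condition is that consecutive distributions are within some distance $\Delta$. Each $p_t$ may then be very far from the average. Coupling such data to the two-draw model works when $T\Delta\ll1$, which at the i.i.d. sample size means $\Delta\ll\varepsilon^2/\sqrt k$. We know of no earlier sublinear guarantee for constant drift.

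**Contributions.** We show that constant drift is compatible with sublinear testing, and determine its cost. Below, $c$ and $C$ are small and large universal constants.

| Drift | Sample complexity |
|---|---|
| $\Delta\le c\varepsilon^2$ | $\Theta(\sqrt k/\varepsilon^2)$ |
| $C\varepsilon^2\le\Delta\le c\varepsilon/\log\log(1/\varepsilon)$, as $k\to\infty$ | $k^{1-\tilde\Theta(\varepsilon^2/\Delta)}$ |
| $\Delta\ge C\min\{\varepsilon,\ \varepsilon^2\log^3k\}$ | $\Theta((\sqrt k+k\Delta^2)/\varepsilon^2)$ |

The first and last rows are tight up to universal constants. In the middle row, $\tilde\Theta$ hides a factor $\log\log(\Delta/\varepsilon^2)$ that we do not remove. We also find the exact drift at which the $\sqrt k$ rate ends.

The main tool is a weighted count of $j$-way collisions. In expectation it never overestimates the $j$th power of a symbol's mass, and it is accurate for symbols that persist for at least a constant times $j$ steps. The lower bounds hide excess collisions by mixing in draws made without replacement.

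**Applications.** Garg et al. motivate their model by biometric monitoring and ecological surveys, where a second independent draw under identical conditions may be unavailable. Our results apply directly to the first setting. For the second, suppose that one label is observed at each point of a grid with spacing $s$, and that the label distribution is $M$-Lipschitz in total variation. Traversing the grid through adjacent points gives drift $Ms$, in any dimension.

## 2 Background: Drift and Collisions

Let $u$ be uniform on $[k]$, and let $1_x$ be the point mass at $x$. Throughout, $k\ge2$, $0<\varepsilon\le1/4$ and $0<\Delta\le1$. The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide universal constants.

**Definition 1.** A *stream* is a sequence $p_1,\dots,p_T$ of distributions on $[k]$ with $d_{\rm TV}(p_t,p_{t+1})\le\Delta$ for all $t<T$. Its average is $\bar p$. A *tester* sees independent draws $X_t\sim p_t$. With probability at least $2/3$, it must accept if $\bar p=u$ and reject if $d_{\rm TV}(\bar p,u)\ge\varepsilon$. The *sample complexity* $T^*(k,\varepsilon,\Delta)$ is the least $T_0$ such that a tester exists for every $T\ge T_0$.

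This notion of drift is standard in learning (Bartlett, 1992; Mazzetto and Upfal, 2023), where the target is usually the current distribution. It differs from tolerant testing (Canonne et al., 2022), in which samples are i.i.d. and the null hypothesis is enlarged.

Our upper bounds extend to any known reference distribution. There is a Markov kernel into $[4k]$ that maps the reference to uniform and shrinks distances by at most a factor of four (Goldreich, 2016; see Garg et al., 2023, Lemma 1.4). Such a kernel commutes with averaging and cannot increase drift.

We use three known facts.

* **(F1)** No tester exists for $T\le c\sqrt k/\varepsilon^2$, even for i.i.d. draws (Paninski, 2008).
* **(F2)** For $k$ above a universal constant, the empirical distribution of $n$ uniform draws is at distance at least $c\min\{1,\sqrt{k/n}\}$ from $u$ with probability at least $0.9$. This is immediate for $n\le k/2$. Otherwise the distance has mean $\Omega(\sqrt{k/n})$ and variance at most $1/n$.
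* **(F3)** $d_{\rm TV}(\mathrm{Bin}(n,\pi),\mathrm{Poi}(n\pi))\le\pi$ (Barbour and Hall, 1984).

**Profiles.** Put $\lambda=T/k$. The *profile* of a symbol $x$ is $\theta_x(t)=p_t(x)/\lambda$, extended by zero outside $[T]$. The mass and variation of a profile are
$$w=\sum_t\theta(t),\qquad V=\frac12\sum_{t\in\mathbb Z}|\theta(t+1)-\theta(t)|.$$
They satisfy $\max_t\theta(t)\le V\le w$. Writing $\mathbb E_x$ for the average over symbols, we have
$$\mathbb E_xw_x=1,\qquad \mathbb E_xV_x\le\Delta+\frac1T,\qquad d_{\rm TV}(\bar p,u)=\mathbb E_x(w_x-1)_+=\mathbb E_x(1-w_x)_+.\tag{1}$$

## 3 Algorithms

For i.i.d. data, $j$-way collisions estimate the $j$th power sum of the distribution (see, e.g., Acharya et al., 2017). In a stream, the expansion of $w_x^j$ includes terms with repeated times, which single draws cannot estimate without bias.

We substitute nearby times for repeated ones. Treating nearby observations as repeated draws, under a total variation Lipschitz condition, is the metasample technique of Frongillo et al. (2018). Its quadratic form goes back to successive-difference estimators (von Neumann, 1941). Here it is not enough to count the samples that substitution corrupts, since corrupting a small constant fraction can erase every collision. We instead control the sign and size of the bias for each symbol.

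### 3.1 Pairs

Count collisions, with extra weight on adjacent ones:
$$Z=\sum_{s\ne t}\mathbf 1\{X_s=X_t\}+\sum_{t<T}\mathbf 1\{X_t=X_{t+1}\}.$$
The first sum is over ordered pairs. Expanding the expectation gives
$$\mathbb EZ=k\lambda^2\,\mathbb E_xb_x^2,\qquad b_x^2:=w_x^2-\frac12\sum_{t\in\mathbb Z}\bigl(\theta_x(t+1)-\theta_x(t)\bigr)^2.\tag{2}$$
The subtracted term is at most $V_x^2$, so $w_x-V_x\le b_x\le w_x$.

> **Algorithm 1 (Pair test).** Reject if and only if $Z-(T^2-1)/k>2\varepsilon^2T^2/k$.

### 3.2 Higher-order collisions

For higher orders, we let the size of a neighborhood depend on how many draws it must supply. The rule is the dyadic stopping rule of Calderón and Zygmund (1952).

Given a finite multiset of times, call a dyadic interval of integers $B=(i2^\ell,(i+1)2^\ell]$ *dense* if it contains more than $|B|/2$ of them. The maximal dense intervals are the *clusters*. They are disjoint and cover the multiset. Each cluster holds $r_B\le|B|$ times, because its parent is not dense.

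For a set $S$ of $j$ distinct times, define
$$h(S)=j!\prod_{\text{clusters }B}\frac{|B|^{r_B}}{|B|(|B|-1)\cdots(|B|-r_B+1)}\ \le\ j!\,e^j.$$
Let
$$Z_j=\sum_{S\subseteq[T],\,|S|=j}h(S)\,\mathbf 1\{X_t\text{ is constant on }S\},\qquad \Phi_j(\theta)=\sum_{|S|=j}h(S)\prod_{t\in S}\theta(t).$$
Then $\mathbb EZ_j=k\lambda^j\,\mathbb E_x\Phi_j(\theta_x)$.

> **Algorithm 2 (Moment test).** Given $L$ and $\eta$, reject if and only if $Z>(1+\eta)k\lambda^2$, or $Z_j>(1+\eta)k\lambda^j$ for some $2\le j\le L$.

**Lemma 2 (Cluster lemma).** Every profile satisfies $\Phi_j(\theta)\le w^j$. If $40jV\le w$, then also $\Phi_j(\theta)\ge(w-V)^j$.

The proof is in § A. The upper bound is Maclaurin's inequality within each cluster, and the lower bound holds because large clusters are exponentially rare.

## 4 Sample Complexity Bounds

The upper bounds are proved in § B and the lower bounds in § C. Each lower bound in this section rules out testers at every smaller value of $T$.

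### 4.1 What pairs achieve

**Theorem 3.** For all parameters, $T^*\lesssim(\sqrt k+k\Delta^2)/\varepsilon^2$. If $\Delta\ge C\min\{\varepsilon,\varepsilon^2\log^3k\}$, then $T^*\asymp(\sqrt k+k\Delta^2)/\varepsilon^2$.

Thus drift up to $k^{-1/4}$ is always free. Some drift remains free however large the alphabet is.

**Theorem 4 (Sharp threshold).** Fix $\varepsilon$ and $\Delta$, let $k\to\infty$, and put
$$\Delta^*(\varepsilon)=1+2\varepsilon-\sqrt{1+4\varepsilon}=2\varepsilon^2+O(\varepsilon^3).$$
If $\Delta<\Delta^*(\varepsilon)$, then $T^*=\Theta(\sqrt k)$. If $\Delta>\Delta^*(\varepsilon)$, then $T^*=\Omega(k^{2/3})$. The implied constants may depend on $\varepsilon$ and $\Delta$.

The threshold is the smaller root of $(2\varepsilon-\Delta)^2=2\Delta$. The left side is the least excess of collisions forced by non-uniformity. The right side is the deficit that drift can create.

### 4.2 Intermediate exponents

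Past the threshold, drift can cancel the excess of pairs. At order $j$, however, the relative excess is about $j^2\varepsilon^2$, while the deficit is about $j\Delta$.

**Theorem 5.** Let $L$ be an integer with $2\le L\le1/\varepsilon$. If $\Delta\le cL\varepsilon^2/\log\log(4L)$, then
$$T^*\lesssim\frac{\sqrt k}{\varepsilon^2}+Lk\,(k\varepsilon^4)^{-1/L}.$$

*Proof sketch.* By Lemma 2, no statistic is biased upward under the null. The difficulty is that short-lived symbols can take mass from the others while contributing nothing to $Z_L$. We bound their excess mass using lower orders, one dyadic scale of lifetimes at a time. Powers grow exponentially, so the $\log L$ scales together cost only a factor $\log\log L$.

Taking $L=2$ gives the first row of the table.

**Theorem 6.** Let $L\ge2$ be an integer. If $\Delta\ge256L\varepsilon^2$, then
$$T^*\gtrsim Lk\min\bigl\{\varepsilon^2,\ (k\varepsilon^4)^{-1/L}\bigr\}.$$

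*Proof sketch.* Mix a fixed non-uniform distribution with a small point mass, whose successive locations are drawn from an urn without replacement. The urn can be filled so that the first $L-1$ factorial moments of the counts match those of uniform data.

For $k\ge\varepsilon^{-2L-4}$ the two sample sizes agree up to constants. The theorems then locate the drift at which this size becomes necessary within a factor $O(\log\log(4L))$. Optimizing $L$ in each gives the following.

**Corollary 7.** Fix $\varepsilon$ and $\Delta$ with $R:=\Delta/\varepsilon^2\ge C$ and $\Delta\le c\varepsilon/\log\log(1/\varepsilon)$.  For all sufficiently large $k$,
$$k^{1-C'/R}\ \le\ T^*\ \le\ k^{1-c'/(R\log\log R)},$$
where $c',C'>0$ are universal.

## 5 Comparison to Order-Blind Testers

Standard uniformity tests use only the histogram of the sample. Call such a tester *order-blind*. Garg et al. (2023, Theorem 1.6) proved a linear lower bound for these testers in the two-draw model. They also fail under very slow drift.

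**Proposition 8.** No order-blind tester exists when $4k\lceil1/\Delta\rceil\le T\le ck/\varepsilon^2$.

*Proof.* By (F1) we may assume that $k$ is large. Put $r=\lceil1/\Delta\rceil$ and $n=T-2kr\ge T/2$. The *ramp* for $x$ moves linearly from $u$ to $1_x$ and back in $2r$ steps.

The null stream consists of all $k$ ramps followed by $n$ copies of $u$. Its average is uniform by symmetry.

For the alternative, draw $n$ uniform symbols. At the peak of the ramp for $x$, insert one copy of $1_x$ for each time $x$ was drawn. By (F2), the average is $\varepsilon$-far from uniform with probability at least $0.9$.

In both cases, the histogram is that of the ramp draws together with $n$ independent uniform symbols. Its law is therefore the same. ∎

Learning $\bar p$ takes $O(k/\varepsilon^2)$ samples (Garg et al., 2023, Claim 1.1). Hence, for $\Delta\ge C\varepsilon^2$, the order-blind sample complexity in the sense of Definition 1 is $\Theta(k/\varepsilon^2)$.

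## 6 Conclusion and Future Work

Slow drift can replace repeated draws in uniformity testing. The i.i.d. rate persists up to drift of order $\varepsilon^2$, and polynomial savings persist almost up to drift $\varepsilon$.

Two gaps remain. We do not know whether the factor $\log\log L$ in Theorem 5 is necessary. Also, for smaller alphabets, our bounds do not match up to constants in the window $\varepsilon^2\lesssim\Delta\lesssim\varepsilon^2\log^3k$. It would be interesting to close these gaps and to locate the later transitions as exactly as the first.

## A Proof of the Cluster Lemma

By homogeneity, take $w=1$. The *type* of a multiset is its family of clusters together with their counts $r_B$.

Moving times within their clusters does not change the type. Indeed, any dyadic interval not strictly inside a cluster keeps its count. So the multisets of a given type are exactly those with $r_B$ times in each cluster $B$ and none elsewhere.

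Draw $j$ times independently from $\theta$. Let $\bar\theta_B$ be the mean of $\theta$ on $B$, and let $M_r(B)$ be the mean of $\prod_{t\in S}\theta(t)$ over the $r$-subsets $S$ of $B$. The probability of a type and the contribution to $\Phi_j$ of the sets of that type are, respectively,
$$j!\prod_B\frac{|B|^{r_B}\bar\theta_B^{\,r_B}}{r_B!}\qquad\text{and}\qquad j!\prod_B\frac{|B|^{r_B}M_{r_B}(B)}{r_B!}.$$
Therefore
$$\Phi_j(\theta)=\mathbb E\prod_B\frac{M_{r_B}(B)}{\bar\theta_B^{\,r_B}}.$$
Each factor is at most one by Maclaurin's inequality. This proves the upper bound.

Let $\operatorname{osc}(B)=\max_B\theta-\min_B\theta$. Since $M_r(B)\ge(\min_B\theta)^r$, each factor is at least $1-r_B\operatorname{osc}(B)/\bar\theta_B$. Write $N_B$ for the number of draws in $B$. Summing over all dyadic intervals of positive mass and length at least two,
$$1-\Phi_j\le\sum_B\frac{\operatorname{osc}(B)}{\bar\theta_B}\,\mathbb E\bigl[N_B\mathbf 1\{N_B>|B|/2\}\bigr]
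=\sum_Bj|B|\operatorname{osc}(B)\Pr\bigl[\mathrm{Bin}(j-1,|B|\bar\theta_B)\ge|B|/2\bigr].$$

Suppose $jV\le1/40$. As $\bar\theta_B\le V$, the last probability is at most $(2ejV)^{|B|/2}\le7^{-|B|/2}$. The oscillations on intervals of any one length sum to at most $2V$. Thus
$$1-\Phi_j\le2jV\sum_{\ell\ge1}2^\ell\,7^{-2^{\ell-1}}\le\tfrac34jV.$$
Finally, $1-\frac34jV\ge e^{-jV}\ge(1-V)^j$. ∎

## B Proofs of Upper Bounds

### B.1 Upper bound in Theorem 3

Put $d_t=p_t-u$, $d_0=d_{T+1}=0$, $D=\sum_td_t$ and $\xi_t=1_{X_t}-p_t$. Norms are Euclidean. With $\omega_{st}=1+\frac12\mathbf 1\{|s-t|=1\}$, the test statistic is
$$Z'=Z-\frac{T^2-1}k=\sum_{s\ne t}\omega_{st}\langle d_s+\xi_s,\ d_t+\xi_t\rangle.$$
Its mean is $\|D\|^2-\frac12\sum_{t=0}^T\|d_{t+1}-d_t\|^2$, so
$$\|D\|^2-T\Delta^2-1\le\mathbb EZ'\le\|D\|^2.$$

Next,
$$Z'-\mathbb EZ'=\sum_{s\ne t}\omega_{st}\langle\xi_s,\xi_t\rangle+2\sum_t\langle\xi_t,D+g_t\rangle,\qquad g_t=\tfrac12(d_{t-1}+d_{t+1})-d_t.$$
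The covariance of $\xi_t$ is at most $\operatorname{diag}(p_t)$. So the first sum has variance
$$\lesssim\sum_{s,t}\langle p_s,p_t\rangle=T^2/k+\|D\|^2.$$
The entries of $g_t$ are bounded in absolute value by $\Delta$ for $1<t<T$, and by $2$ at the endpoints. So the second sum has variance
$$\lesssim\sum_x(\lambda+D_x)D_x^2+T\Delta^2+1\le\lambda\|D\|^2+\|D\|^3+T\Delta^2+1.$$

Let $\tau=4\varepsilon^2T^2/k$. Under the null $D=0$, and under the alternative $\|D\|^2\ge\tau$. If $T\ge C(\sqrt k+k\Delta^2)/\varepsilon^2$, then $\tau$ is a large multiple of $1+T\Delta^2+T/\sqrt k$. The bias and standard deviation are then small multiples of $\max\{\tau,\|D\|^2\}$. Chebyshev's inequality shows that the threshold $\tau/2$ succeeds. ∎

### B.2 Upper bound in Theorem 4

Collision events on disjoint sets of times are independent. For any nonnegative weights $H$, therefore,
$$\operatorname{Var}\Bigl(\sum_SH(S)\mathbf 1\{X\text{ constant on }S\}\Bigr)\le\sum_{S\cap S'\ne\emptyset}H(S)H(S')\Pr[X\text{ constant on }S\cup S'].\tag{3}$$

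Let $\sigma_r$ be the $r$th elementary symmetric polynomial. Maclaurin's inequality, after padding with arbitrarily many zeros, gives $6\sigma_3\le(2\sigma_2)^{3/2}$. Also $2\sigma_2(\theta_x)\le b_x^2$. Hence
$$\operatorname{Var}Z\lesssim\sum_x(\lambda^2b_x^2+\lambda^3b_x^3)\le\mathbb EZ+(\mathbb EZ)^{3/2}.\tag{4}$$

Under the null, $\mathbb EZ\le T^2/k$ by (2).

Under the alternative, put $a_x=w_x-V_x$ and $v=\mathbb E_xV_x$. By (1),
$$\mathbb E_x|a_x-1|=2\,\mathbb E_x(1-a_x)_+-v\ge2\varepsilon-v.$$
Suppose $\Delta<\Delta^*(\varepsilon)$. For all large $T$ we then have
$$\mathbb E_xb_x^2\ge\mathbb E_xa_x^2\ge1-2v+(2\varepsilon-v)^2\ge1+\kappa,$$
with $\kappa=\kappa(\varepsilon,\Delta)>0$.

By (4), comparing $Z$ with $(1+\kappa/2)T^2/k$ succeeds once $T^2/k$ exceeds a constant depending on $\varepsilon$ and $\Delta$. The matching $\Omega(\sqrt k)$ bound is (F1). ∎

### B.3 Proof of Theorem 5

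Let $\ell=\lceil\log_2L\rceil$, and let $K\ge2$ be the least integer with $2^K\ge1+K(\ell+1)$. Then $K\asymp\log\log(4L)$. Set $\eta=c_0L\varepsilon^2/K$ for a small constant $c_0$, so that $\eta\gtrsim\varepsilon^2$.

Suppose that $T$ is at least $C$ times the claimed bound. By (1) and the hypothesis on $\Delta$, we have $\mathbb E_xV_x\le\eta$.

Since $\Delta\le\varepsilon$, Algorithm 1 succeeds if $\lambda$ exceeds a universal constant. So assume $\lambda\lesssim1$ and run Algorithm 2.

*Variances.* Suppose that all $w_x\le2$. Apply (3), grouping pairs of sets by $i=|S\cap S'|$, and use $\sigma_r(\theta)\le w^r/r!$:
$$\operatorname{Var}Z_j\le ke^{2j}\sum_{i=1}^j\binom ji^2i!\,(2\lambda)^{2j-i}\le k(2e\lambda)^{2j}\Bigl(1+\frac j{2\lambda}\Bigr)^j.$$
Since $\lambda\ge CL(k\varepsilon^4)^{-1/L}$, there is a universal $C_1$ such that, for large $C$,
$$\sum_{j=2}^L\operatorname{Var}\frac{Z_j}{k\lambda^j}\le\frac2k\Bigl(\frac{C_1L}\lambda\Bigr)^L\le\frac{\eta^2}{10}.\tag{5}$$

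For an arbitrary stream, put $\chi=\mathbb E_x(b_x-1)^2$ and $N=k\lambda^2\ge C^2/\varepsilon^4$. We have $\sum_xb_x^3\lesssim k+(k\chi)^{3/2}$. Thus (2) and (4) give
$$\mathbb E\frac ZN\ge1-2\eta+\chi,\qquad\operatorname{Var}\frac ZN\lesssim\frac{1+\chi}N+\frac{\chi^{3/2}}{\sqrt N}.\tag{6}$$

*The null.* Here all $w_x=1$, so $\chi\le1$. Every normalized statistic has mean at most one, by (2) and Lemma 2. Equations (5) and (6) and Chebyshev's inequality give acceptance with probability at least $2/3$.

*The alternative.* If $\chi\ge6\eta$, the mean of $Z/N$ exceeds $1+\eta$ by at least $\chi/2$. Since $N\eta^2$ is large, (6) gives rejection with probability at least $2/3$.

Otherwise, the inequality $(w-2)_+\le V+(b-1)^2/4$ gives $\mathbb E_x(w_x-2)_+\le3\eta$. For the analysis only, retain each occurrence of $x$ independently with probability $\min\{1,2/w_x\}$, and erase the rest. This can only decrease each $Z_j$.

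The retained profiles $\theta'_x$ have $w'_x\le2$, so (5) applies to their collision counts. They also satisfy
$$\mathbb E_xw'_x\ge1-3\eta,\qquad\mathbb E_xV'_x\le\eta,\qquad\mathbb E_x(w'_x-1)_+\ge\varepsilon-3\eta.$$
If $\mathbb E_x\Phi_j(\theta'_x)\le1+3j\eta$ held for all $2\le j\le L$, then Lemma 9 below, applied with $3\eta$, would give
$$\varepsilon\lesssim K\eta+\sqrt{K\eta/L}\le(c_0+\sqrt{c_0})\,\varepsilon.$$
This is false for small $c_0$. So some normalized retained count has mean above $1+6\eta$, and (5) gives rejection with probability at least $2/3$. ∎

**Lemma 9.** Let $\ell$ and $K$ be as above. Suppose that a random profile satisfies $\mathbb Ew\ge1-\eta$, $\mathbb EV\le\eta$, and $\mathbb E\Phi_j\le1+j\eta$ for $2\le j\le L$. Then
$$\mathbb E(w-1)_+\lesssim K\eta+\sqrt{K\eta/L}.$$

*Proof.* Put $y=w-V-1\ge-1$, so that $\mathbb Ey\ge-2\eta$. Define
$$G_j=\{40jV\le w\},\qquad\psi_j=\frac{(1+y)^j-1-jy}j\ge0,\qquad R_j=43\eta+\mathbb E[y_+;G_j^c].$$

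Lemma 2 gives $\mathbb E[(1+y)^j;G_j]\le1+j\eta$. Rearranging,
$$\mathbb E[\psi_j;G_j]\le3\eta+\mathbb E[y+1/j;\,G_j^c].$$
On $G_j^c$ we have $y+1/j=(1-1/j)y+(1+y)/j\le y_++40V$. Therefore
$$\mathbb E[\psi_j;G_j]\le R_j.\tag{7}$$

We bound $R_L$ by repeatedly doubling $j$. Start at $j_0=\min\{K,L\}$. Since $y_+\le w\le40KV$ on $G_{j_0}^c$, we have $R_{j_0}\le(43+40K)\eta$.

Now let $K\le j<L$ and $j'=\min\{2j,L\}$. The ratio $\psi_j/y$ increases for $y>0$. If $y\ge K/j$, then
$$\frac{\psi_j}y\ge\frac{(1+K/j)^j-1}K-1\ge\frac{2^K-1}K-1\ge\ell.$$
On $G_j\setminus G_{j'}$, the condition $y>0$ implies $1\le w<80jV$, so that $K/j\le80KV$. Combining the two cases gives $y_+\le80KV+\psi_j/\ell$ on $G_j\setminus G_{j'}$. By (7),
$$R_{j'}\le(1+1/\ell)R_j+80K\,\mathbb E[V;\,G_j\setminus G_{j'}].$$
There are at most $\ell$ steps, and the sets $G_j\setminus G_{j'}$ are disjoint. Hence $R_L\le e(43+120K)\eta$.

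Finally, $\psi_L\ge Ly_+^2/4$. By (7) and Cauchy–Schwarz,
$$\mathbb E(w-1)_+\le\eta+\mathbb Ey_+\le\eta+R_L+2\sqrt{R_L/L}.\qquad∎$$

## C Proofs of Lower Bounds

We use Poissonization and moment matching, as in Raskhodnikova et al. (2009) and Valiant (2011). Drift lets us supplement Poisson counts with binomial ones.

### C.1 Streams from urns

Fix $\mu>0$ and a random pair $(a,m)$, where $a\in[0,2]$ and $m$ is a nonnegative integer. Give each symbol an independent copy $(a_x,m_x)$. Put
$$n=\sum_xm_x,\qquad W=\sum_xa_x+\frac n\mu,\qquad\nu=\frac{8T}k,\qquad\pi=\frac\nu\mu.$$
Let $P$ be the law of $\mathrm{Poi}(\nu a)+\mathrm{Bin}(m,\pi)$, with the summands conditionally independent.

**Lemma 10.** No tester exists if $\pi\le0.05$, if $d_{\rm TV}(P^{\otimes k},\mathrm{Poi}(\nu)^{\otimes k})\le0.05$, and if, with probability at least $0.95$,
$$W\ge\frac k2,\qquad n\ge T,\qquad\frac n{\mu W}\le\Delta,\qquad\sum_{x:\,m_x=0}\Bigl(\frac1k-\frac{a_x}W\Bigr)_+\ge\varepsilon.\tag{8}$$

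*Proof.* Given a vector of counts, list the corresponding symbols in random order and pass the first $T$ to a tester. Reject if the list is too short.

A Poisson variable with mean at least $4T$ is below $T$ with probability at most $4^{T-1}e^{-3T}<0.05$. So counts from $\mathrm{Poi}(\nu)^{\otimes k}$ are accepted with probability at least $2/3-0.05$.

For counts from $P^{\otimes k}$, condition on pairs satisfying (8). Form an urn with $m_x$ balls of color $x$. The list consists of a Poisson number of independent draws with probabilities proportional to $a_x$, and a $\mathrm{Bin}(n,\pi)$ number of distinct random balls.

Consider the pattern of these two kinds of entries. By (F3), replacing the binomial number by a Poisson one changes its law by at most $\pi$. After this replacement the length is $\mathrm{Poi}(\nu W)$, and each entry is independently a ball with probability $n/(\mu W)$.

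The first $T$ entries are therefore within total variation $0.1$ of the data from
$$p_t(x)=\frac{a_x}W+\frac n{\mu W}\,\mathbf 1\{Y_t=x\},$$
where $Y_1,\dots,Y_T$ are drawn from the urn without replacement. By (8), every such sequence has drift at most $\Delta$ and an average at distance at least $\varepsilon$ from $u$.

Counts from $P^{\otimes k}$ are thus accepted with probability at most $1/3+0.15$. The two acceptance probabilities differ by more than $0.05$, a contradiction. ∎

To check (8), write $\rho=\mathbb Em/\mu$. Suppose that $\mathbb Ea+\rho=1+O(1/k)$ and $\mathbb E(m/\mu)^2=O(\rho)$. Chebyshev's inequality gives, with probability at least $0.95$,
$$\frac Wk=1+O(k^{-1/2}),\qquad\frac n{k\mu\rho}=1+O\bigl((k\rho)^{-1/2}\bigr),$$
$$\sum_{x:\,m_x=0}\Bigl(\frac1k-\frac{a_x}W\Bigr)_+\ge\mathbb E[(1-a)_+;\,m=0]-O(k^{-1/2}).\tag{9}$$

The next lemma constructs the pair.

**Lemma 11.** Let $L\ge2$, and let $\alpha$ be a measure on $[0,2]$ with moments $s_j=\int a^j\,d\alpha$. Suppose that the sequence $f_j=\mu^j(1-s_j)$, $0\le j<L$, is nonnegative and nonincreasing, and that $|s_j-1|\le A2^j$ for $j\ge L$.

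Then $\alpha$, placed on $\{m=0\}$, can be completed to a law for $(a,m)$ with $\rho=1-s_1=1-\mathbb Ea$ and $\mathbb Em^2\le2\,\mathbb Em$. For $\nu\le\mu$, this law satisfies
$$\chi^2(P\,\|\,\mathrm{Poi}(\nu))\le A^2e^{9\nu}(9\nu)^L/L!.$$

*Proof.* Define $\beta$ by $\sum_m\beta(m)z^m=\sum_{j<L}f_j(z-1)^j/j!$. Then
$$\beta(m)=\frac1{m!}\sum_{i<L-m}\frac{(-1)^if_{m+i}}{i!}\ge0,$$
because the sum alternates with nonincreasing terms. Give the pair $(0,m)$ mass $\beta(m)$.

The total mass is $s_0+f_0=1$. The factorial moments of $m$ are $f_j$ for $1\le j<L$ and zero thereafter, which gives the moment claims.

The generating function of $P$ is
$$e^{\nu(z-1)}+\sum_{j\ge L}(s_j-1)\frac{\nu^j(z-1)^j}{j!}=e^{\nu(z-1)}\Bigl(1+\sum_{j\ge L}t_j\frac{\nu^j(z-1)^j}{j!}\Bigr),$$
where $t_j=\sum_{i=L}^j\binom ji(-1)^{j-i}(s_i-1)$. In particular, $|t_j|\le A3^j$.

The signed measures with generating functions $e^{\nu(z-1)}(z-1)^j$ have orthogonal densities with respect to $\mathrm{Poi}(\nu)$. These are the Charlier polynomials, with squared norms $j!/\nu^j$. So the divergence equals $\sum_{j\ge L}t_j^2\nu^j/j!$, and the bound follows. ∎

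Since $1+\chi^2$ is multiplicative over products, the total variation condition of Lemma 10 holds whenever $k\chi^2$ is below a small constant.

### C.2 Proof of Theorem 6

By (F1), and since $L\varepsilon^2\le1$, we may assume that $\sqrt k\,\varepsilon^2$ exceeds a large constant.

Put $\gamma=8\varepsilon$ and $\delta=L\gamma^2\le\Delta/4$. Let $\alpha$ give mass $(1-\delta)/2$ to each of the points $(1-\delta)(1\pm\gamma)$. Its moments are
$$s_j=(1-\delta)^{j+1}\,\frac{(1+\gamma)^j+(1-\gamma)^j}2.$$
The fraction lies between $1$ and $\min\{e^{j^2\gamma^2/2},\,1+2^j\gamma^2\}$. Hence $|s_j-1|\le\delta2^j$ for all $j$.

For $j<L$ we have $1-(j+1)\delta\le s_j\le e^{-(j+1)\delta/2}$, so
$$\tfrac13\min\{1,(j+1)\delta\}\le1-s_j\le\min\{1,(j+1)\delta\}.$$
Lemma 11 therefore applies with $\mu=1/6$ and $A=\delta$. The resulting pair has $\rho\in[\delta,2\delta]$ and $\mathbb E[(1-a)_+;m=0]\ge3\varepsilon$.

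If $T\le cLk\varepsilon^2$, then $\pi\le0.05$, and (9) gives (8). If also $T\le cLk(k\varepsilon^4)^{-1/L}$, then
$$k\chi^2\lesssim kL^2\varepsilon^4(9e\nu/L)^L\le L^2(72ec)^L.$$
This is small, uniformly in $L$, for small $c$. Lemma 10 completes the proof. ∎

### C.3 Lower bound in Theorem 4

Suppose $\Delta>\Delta^*(\varepsilon)$. Choose $\varepsilon_1\in(\varepsilon,1/2)$ and $\delta$ with $\Delta^*(\varepsilon_1)<\delta<\min\{\Delta,\varepsilon_1\}$. Put $g=2\varepsilon_1-\delta$, so that $g^2<2\delta$.

Let $a=1-g$ with probability $\varepsilon_1/g$, and $a=1+g$ otherwise. Then
$$\mathbb Ea=1-\delta,\qquad\mathbb E(1-a)_+=\varepsilon_1,\qquad\mathbb Ea^2=1-2\delta+g^2<1.$$

Let $\alpha$ be this law multiplied by $1-\zeta$, with $\zeta>0$ small enough that $1-s_1<\Delta$ and $(1-\zeta)\varepsilon_1>\varepsilon$. As $s_0,s_1,s_2<1$, Lemma 11 applies with $L=3$, $A=1$ and a sufficiently small constant $\mu$.

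For $T\le ck^{2/3}$ and large $k$, we have $\pi\le0.05$, the estimates (9) give (8), and $k\chi^2\lesssim T^3/k^2$ is small. Lemma 10 applies. ∎

### C.4 Lower bound in Theorem 3

By (F1), we may assume that $\sqrt k\,\Delta^2$ exceeds a large constant. Let $T\le ck\Delta^2/\varepsilon^2$.

*Case 1: $\Delta\ge C_2\varepsilon$, for a large constant $C_2$.* Take $p_t=(1-\Delta)u+\Delta1_{Y_t}$, with the $Y_t$ independent and uniform. The data are exactly i.i.d. uniform, since each hidden choice is observed at most once. This deferred-decisions argument also appears in Frongillo et al. (2018).

By (F2), with probability at least $0.9$ the distance of $\bar p$ from $u$ is $\Omega(\Delta\min\{1,\sqrt{k/T}\})$. This is at least $\varepsilon$ for large $C_2$ and small $c$, so no tester exists.

*Case 2: $C\varepsilon^2\log^3k\le\Delta<C_2\varepsilon$.* Put
$$\gamma=16\varepsilon,\qquad\delta=\Delta/4,\qquad\mu=c_1\Delta/\varepsilon^2,\qquad\kappa=\gamma^2\mu^2/2.$$
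Choose the constant $c_1$ so that $\gamma\mu\le1/2$ and $\gamma^2\mu\le\delta$. For large $C$, the number $\mu$ is a large multiple of $\log^3k$.

We construct $(a,m)$ so that $m+\mathrm{Poi}(\mu a)$ is almost exactly $\mathrm{Poi}(\mu)$. Begin with the following masses, which total $1-\delta$.

| $(a,m)$ | $(1+\gamma,0)$ | $(1-\gamma,0)$ | $(1-1/\mu,1)$ | $(1,0)$ |
|---|---|---|---|---|
| Mass | $1/4$ | $1/4$ | $\kappa$ | $1/2-\kappa-\delta$ |

Let $H=\sqrt{C_3\mu\log k}\le\mu/2$ and $I=\{i\in\mathbb N:|i-\mu|\le H\}$. For a large constant $C_3$, each of the four laws of $m+\mathrm{Poi}(\mu a)$ has mass $O(k^{-2})$ outside $I$.

The first three have likelihood ratios with respect to $\mathrm{Poi}(\mu)$ given by
$$\Lambda_\pm(i)=e^{\mp\gamma\mu}(1\pm\gamma)^i,\qquad\Lambda_1(i)=e\,\frac i\mu\Bigl(1-\frac1\mu\Bigr)^{i-1}.$$
Write $y=i-\mu$. Since $\gamma\le1/\mu$ and $\sqrt\mu\le H\le\mu/2$, Taylor expansion gives, uniformly on $I$,
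$$\Lambda_++\Lambda_--2=\gamma^2(y^2-\mu)+O\Bigl(\frac{\gamma^2H^3}\mu\Bigr),\qquad\Lambda_1-1=-\frac{y^2-\mu}{2\mu^2}+O\Bigl(\frac{H^3}{\mu^3}\Bigr).$$
The leading terms cancel in
$$r=\tfrac14(\Lambda_++\Lambda_--2)+\kappa(\Lambda_1-1).$$
On $I$ we are left with $|r|\lesssim\gamma^2H^3/\mu\lesssim\delta\sqrt{\log^3k/\mu}$. Hence $|r|\le\delta$ there when $C$ is large.

For each $i\in I$, give the pair $(0,i)$ the nonnegative mass $(\delta-r(i))\Pr[\mathrm{Poi}(\mu)=i]$. The mixture for $m+\mathrm{Poi}(\mu a)$ now agrees with $\mathrm{Poi}(\mu)$ on $I$. Its total mass is $1+O(k^{-2})$, so after normalization it is within $O(k^{-2})$ of $\mathrm{Poi}(\mu)$ in total variation.

For small $c$ we have $\pi\le0.05$. Thinning both laws with probability $\pi$ gives
$$d_{\rm TV}(P^{\otimes k},\mathrm{Poi}(\nu)^{\otimes k})=O(1/k).$$

It remains to verify (8). Comparing the means of the two unthinned laws by Cauchy–Schwarz gives $\mathbb Ea+\rho=1+O(1/k)$. The added pairs have total mass $\delta+O(k^{-2})$ and satisfy $m/\mu\in[1/2,3/2]$, while $\kappa/\mu\le\delta/2$. Therefore
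$$\rho\in[\delta/3,3\delta],\qquad\mathbb E(m/\mu)^2\le2\rho,\qquad\mathbb E[(1-a)_+;\,m=0]\ge3\varepsilon.$$
Our assumption on $\sqrt k\,\Delta^2$ makes both $k\delta$ and $\sqrt k\,\varepsilon$ large. Since $k\mu\delta\asymp k\Delta^2/\varepsilon^2$, the estimates (9) give (8) for small $c$. Lemma 10 completes the proof. ∎
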